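\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\JAR}{\mathrm{JAR}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf Asymptotic independence of high-dimensional weak instrumental variable tests without inclusion-exclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tests with many weak instruments can adapt to unknown sparsity by combining a quadratic-type and a maximum-type statistic. Ding, Guo, Shi and Wang (2025) base such a combination on a joint limit theorem: under the null hypothesis, the two statistics converge to independent normal and Gumbel variables. Theorems of this kind are usually proved by inclusion-exclusion over the extreme coordinates. We show that the independence follows in a few lines from the Gumbel limit itself, applied in twice the dimension. The reason is that resampling a small fraction of the observations makes the maximum forget the data, while the quadratic statistic hardly moves. We also prove both marginal limits, using no limit theorem beyond Lyapunov's. The original growth and correlation conditions are unchanged. We add a nondegeneracy condition, and show that the statement is false without one.
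\end{abstract}

\section{Introduction}\label{sec:intro}

The test of \citet{anderson1949} is a basic tool for inference with instrumental variables (IVs), because its size does not depend on the strength of the instruments. Its high-dimensional versions are of two kinds. Quadratic-type tests \citep{mikusheva2022,dovi2024} are suited to dense signals, and the maximum-type test of \citet{belloni2012} is suited to sparse ones. \citet{ding2025} (henceforth DGSW) introduced a quadratic-type statistic that needs no ridge-regularization and combined it with the maximum by Fisher's method. Their main result, Theorem 3.5, gives the joint null limit of the two statistics. It contains their normal limit (Theorem 3.1), their Gumbel limit (Theorem 3.3), and the asymptotic independence on which the combined test rests. The aim of this paper is a simple and complete proof of that result.

Asymptotic independence of sums and maxima has been established in many testing problems \citep{lixue2015,he2021,chen2024,feng2024}. \citet{shi2026} recently reduced the recurring argument to a general scheme. One expands the event that the maximum is large by inclusion-exclusion. For every finite set of coordinates, one constructs a proxy for the sum that is independent of those coordinates, by deletion or by Gaussian regression. One then shows that the errors, summed over all sets of each given size, are negligible even on the rare events where those coordinates are extreme. The IV moment vector is not Gaussian and has dependent coordinates, so neither construction applies to it directly. For such data, \citet{li2025} obtained the result closest to that of DGSW. They used Gaussian approximation and required the largest eigenvalue to be negligible at a logarithmic rate. \citet{shu2026} give a general joint Gaussian approximation for U-statistics and a maximum. The proofs of DGSW are in a supplement that was not available to us, so our comparison of methods is with these works.

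We take a different route, based on an idea of \citet{bks1999}: an event that is sensitive to resampling a small fraction of the inputs is nearly uncorrelated with anything that is stable under such resampling. The sensitivity of Gaussian maxima to small perturbations is studied in \citet{chatterjee2008}. We do not know of an earlier use of these ideas to prove the independence of quadratic-type and maximum-type tests. The paper contributes the following.
\begin{itemize}
\item We observe that two resampled copies of the data, placed side by side, satisfy the same correlation condition as the original data. Hence the Gumbel limit implies that the maximum is sensitive to resampling.
\item We deduce the independence from this observation and the Cauchy--Schwarz inequality. There is no inclusion-exclusion, no proxy, no joint Gaussian approximation and no tail bound for the quadratic statistic. This step uses only a second-moment identity for that statistic.
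\item We give short proofs of both marginal limits by classical methods, under the growth condition $(\log K)^{13}=o(n)$ and the correlation conditions of DGSW. We also identify a nondegeneracy condition that is missing from their statement.
\end{itemize}

Section~\ref{sec:proc} recalls the model and the tests. Section~\ref{sec:theory} states the assumptions and results, and Section~\ref{sec:concl} discusses their scope. The Supplementary Material, which follows the references, contains all proofs.

\textbf{Notation.}
Limits are taken as $n,K\to\infty$, and the law of the data may depend on $(n,K)$. We write $L=\log K$ and $[K]=\{1,\dots,K\}$. The letter $C$ denotes a constant that is free of $(n,K)$ and may change from line to line. A quantity is $K^{o(1)}$ if it is $o(K^\gamma)$ for every $\gamma>0$. For $j=1,2$, let $\|X\|_{\psi_j}=\inf\{t>0:\E\exp(|X|^j/t^j)\le2\}$. For a random vector, $\|\bm X\|_{\psi_2}=\sup_{\|\bm a\|_2=1}\|\bm a^\top\bm X\|_{\psi_2}$. The positive semidefinite order is $\preceq$, and $1_A$ is the indicator of $A$. The standard normal distribution function is $\Phi$, and
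\[
G(y)=\exp(-\pi^{-1/2}e^{-y/2}),\qquad u_y=(2L-\log L+y)^{1/2}.
\]

\section{Inference procedures}\label{sec:proc}

The sample $\mathcal D=\{(X_i,\bm Z_i,Y_i)\}_{i=1}^n$ consists of i.i.d.\ draws from the model
\[
Y=X\beta+\varepsilon,\qquad X=\bm Z^\top\bm\Pi+v,
\]
where $\bm Z\in\R^K$ is a centered vector of instruments with $\E(\bm Z\varepsilon)=\E(\bm Zv)=\bm0$. The null hypothesis is $H_0:\beta=\beta_0$, and it is in force throughout. The moment vectors
\[
\bm\xi_i=(Y_i-X_i\beta_0)\bm Z_i=\varepsilon_i\bm Z_i
\]
are then i.i.d.\ and centered, whatever the value of $\bm\Pi$. The jackknifed Anderson--Rubin statistic of DGSW and the statistic of \citet{belloni2012} are
\[
\JAR_n=\frac{\sum_{i\ne j}\bm\xi_i^\top\bm\xi_j}{\{2\sum_{i\ne j}(\bm\xi_i^\top\bm\xi_j)^2\}^{1/2}},
\qquad
M_n=\max_{k\in[K]}\frac{|\sum_i\xi_{ik}|}{(\sum_i\xi_{ik}^2)^{1/2}}.
\]
Their Fisher combination is
\[
F_n=-2\log\{1-\Phi(\JAR_n)\}-2\log\{1-G(M_n^2-2L+\log L)\}.
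\]

It is convenient to work with population denominators. Let $\bm\Gamma=\E(\bm\xi_1\bm\xi_1^\top)$, $\sigma_k^2=\Gamma_{kk}>0$ and $\Omega=2\E(\bm\xi_1^\top\bm\xi_2)^2=2\tr(\bm\Gamma^2)$. Let $\bm w_i=(\xi_{ik}/\sigma_k)_{k\in[K]}$, with correlation matrix $\bm\Lambda^*=\E(\bm w_1\bm w_1^\top)$. Define
\[
Q_n=\frac1{n\sqrt\Omega}\sum_{i\ne j}\bm\xi_i^\top\bm\xi_j,
\qquad
\bar{\bm S}=\frac1{\sqrt n}\sum_{i=1}^n\bm w_i .
\]
The products $\bm\xi_i^\top\bm\xi_j$ with $i<j$ are centered and uncorrelated, so $\E Q_n^2=1-1/n$.

\section{Theoretical results}\label{sec:theory}

Section~\ref{sec:ass} lists the assumptions. Sections~\ref{sec:quad} and \ref{sec:max} give the marginal limits, and Section~\ref{sec:fisher} gives the joint limit.

\subsection{Assumptions}\label{sec:ass}

\begin{assumption}\label{a1}
$\|\bm Z\|_{\psi_2}\le c_0$ and $\|\varepsilon\|_{\psi_2}\le c_0$ for a constant $c_0$.
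\end{assumption}

\begin{assumption}\label{a2}
The matrix $\bm\Sigma=\E(\bm Z\bm Z^\top)$ satisfies $\tr(\bm\Sigma^4)=o\{\tr^2(\bm\Sigma^2)\}$.
\end{assumption}

\begin{assumption}\label{a3}
$L^{13}=o(n)$.
\end{assumption}

Call a sequence of correlation matrices \emph{admissible} if there are constants $r\in(0,1)$ and $c_2>0$ such that, after $o(K)$ coordinates are deleted,
\begin{itemize}
\item[(i)] all off-diagonal entries have absolute value at most $r$, and
\item[(ii)] the largest number of entries in a row with absolute value at least $L^{-1-c_2}$ is $K^{o(1)}$.
\end{itemize}

\begin{assumption}\label{a4}
$\bm\Lambda^*$ is admissible.
\end{assumption}

Each of these is implied by the assumption of DGSW with the same number. For Assumption~\ref{a4}, delete their two exceptional sets $\mathcal W(r)$ and $\bm\Upsilon$. (As in their verbal description, the correlation of a coordinate with itself is not counted in $\mathcal W(r)$.)

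The assumptions of DGSW bound the tails from above but do not bound any variance from below, and they do not suffice for the theorem. To see this, take $K=2n+1$ and $\bm Z=D\bm\eta$. Here $D$ is Bernoulli with mean $2/n$, the variables $\varepsilon,v,\eta_1,\dots,\eta_K$ are uniform random signs, and all are independent. Then $\bm\Sigma=(2/n)\mathbf I_K$ and $\bm\Lambda^*=\mathbf I_K$, and all their assumptions hold. With probability tending to $2e^{-2}$, exactly two of the $D_i$ are nonzero. On this event both statistics are well defined, $|\JAR_n|=1$ and $M_n^2\le2$. Thus both marginal limits fail. Either of two usual conditions removes the problem.

\begin{assumption}\label{a5}
For a constant $c_1>0$, one of the following holds:
\begin{itemize}
\item[(a)] $\min_k\sigma_k^2\ge c_1$;
\item[(b)] $\E(\varepsilon^2\mid\bm Z)\ge c_1$, and $\|\bm a^\top\bm Z\|_{\psi_2}\le c_0(\bm a^\top\bm\Sigma\bm a)^{1/2}$ for all $\bm a\in\R^K$.
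\end{itemize}
\end{assumption}

A lower bound like (a) is explicit in \citet{li2025}. Condition (b) measures the tails of $\bm Z$ relative to its covariance. It allows instruments of very different scales and an unbounded spectrum of $\bm\Lambda^*$. Assumptions~\ref{a1}, \ref{a2} and \ref{a5} enter the proofs only through the next lemma, so any other condition giving these three bounds would serve as well.

\begin{lemma}\label{lem:mom}
Under Assumptions~\ref{a1} and \ref{a5},
\[
\E(\bm\xi_1^\top\bm\xi_2)^4\le C\Omega^2,\qquad \E\|\bm w_1\|_\infty^4\le CL^4 .
\]
If Assumption~\ref{a2} also holds, then $\lambda_{\max}(\bm\Gamma)=o(\sqrt\Omega)$.
\end{lemma}

\subsection{Theoretical results for the quadratic-type test}\label{sec:quad}

The first marginal limit puts no restriction on the growth of $K$ relative to $n$.

\begin{theorem}[Theorem 3.1 of DGSW]\label{thm:quad}
Under $H_0$ and Assumptions~\ref{a1}, \ref{a2} and \ref{a5}, we have $Q_n\xrightarrow{d}N(0,1)$ and $\JAR_n=Q_n+o_P(1)$.
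\end{theorem}

Such limits are often derived from the martingale central limit theorem \citep{hall1984,chenqin2010}. We use the replacement method of \citet{lindeberg1922}, which was applied to multilinear forms by \citet{rotar1979} and to squared norms of sample means by \citet{xu2014}.

\subsection{Theoretical results for the maximum-type test}\label{sec:max}

We state the Gumbel limit for general vectors, because it will be used in dimensions $K$ and $2K$.

\begin{proposition}\label{prop:max}
Fix $m\in\{1,2\}$. Let $\bm x_1,\dots,\bm x_n$ be i.i.d.\ centered vectors in $\R^{mK}$ with unit variances, an admissible correlation matrix, and $\E\|\bm x_1\|_\infty^4\le CL^4$. Under Assumption~\ref{a3}, for every $y\in\R$,
\[
\Pr\Big(\Big\|n^{-1/2}\sum_{i=1}^n\bm x_i\Big\|_\infty\le u_y\Big)\to G(y)^m .
\]
\end{proposition}

\begin{theorem}[Theorem 3.3 of DGSW]\label{thm:max}
Under $H_0$ and Assumptions~\ref{a1} and \ref{a3}--\ref{a5}, we have $M_n^2=\|\bar{\bm S}\|_\infty^2+o_P(1)$ and
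\[
\sup_{y\in\R}\big|\Pr(M_n^2-2L+\log L\le y)-G(y)\big|\to0 .
\]
\end{theorem}

The proofs combine the normal comparison method \citep{plackett1954,berman1964} with Lindeberg replacement for a smoothed maximum \citep{chatterjee2005,cck2013}. The denominators are handled by Nemirovski's inequality \citep[see][]{dumbgen2010}. We derive each of these in the form needed.

\subsection{Theoretical results for the Fisher-combination test}\label{sec:fisher}

For $\rho\in(0,1)$, form a sample $\mathcal D'$ from $\mathcal D$ as follows. Independently for each $i$, keep observation $i$ with probability $\rho$, and otherwise replace it by a fresh draw from the population. Then $\mathcal D'$ has the same law as $\mathcal D$. A prime marks a quantity computed from $\mathcal D'$. Call a statistic $U_n=U_n(\mathcal D)$ \emph{stable} if
\[
\lim_{\rho\uparrow1}\ \limsup_{n,K\to\infty}\E(U_n-U_n')^2=0 .
\]
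Given $\mathcal D$, the vectors $\bm\xi_i'$ are independent with means $\rho\bm\xi_i$. Hence $\E(Q_n'\mid\mathcal D)=\rho^2Q_n$, and
\begin{equation}\label{eq:stable}
\E(Q_n-Q_n')^2=2(1-\rho^2)\E Q_n^2\le2(1-\rho^2).
\end{equation}
So $Q_n$ is stable. The next result says that the maximum is asymptotically independent of every stable statistic.

\begin{proposition}\label{prop:ind}
Under the conditions of Theorem~\ref{thm:max}, let $U_n$ be stable, let $h$ be bounded and Lipschitz, and let $A=\{\|\bar{\bm S}\|_\infty\le u_y\}$ for a fixed $y$. Then $\Cov\{h(U_n),1_A\}\to0$.
\end{proposition}

Taking $U_n=Q_n$ gives the main theorem, and with it the size of the combined test.

\begin{theorem}[Theorem 3.5 of DGSW]\label{thm:main}
Under $H_0$ and Assumptions~\ref{a1}--\ref{a5}, for all $x,y\in\R$,
\[
\Pr\big(\JAR_n<x,\ M_n^2-2\log K+\log\log K<y\big)\to\Phi(x)G(y).
\]
\end{theorem}

\begin{corollary}\label{cor:size}
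Under the same conditions, $F_n\xrightarrow{d}\chi_4^2$.
\end{corollary}

\section{Conclusions and discussions}\label{sec:concl}

The joint limit theorem of DGSW needs very little beyond its two marginals. Their correlation condition is preserved when two resampled copies of the data are placed side by side, and this turns the Gumbel limit into asymptotic independence.

The argument is not specific to $Q_n$. Let $U_n$ be any U-statistic of fixed order $p$ with variance one, whose kernel may depend on $(n,K)$. The map $U_n\mapsto\E(U_n'\mid\mathcal D)$ multiplies the $j$th term of the Hoeffding decomposition by $\rho^j$. Thus $\E(U_n-U_n')^2\le2(1-\rho^p)$, and Proposition~\ref{prop:ind} applies, whether or not $U_n$ is asymptotically normal.

We have treated the null distribution only, and have not revisited the power results of DGSW. The resampling step relies on independent observations. It would be of interest to adapt it to time series by resampling blocks or innovations.

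\begin{thebibliography}{99}

\bibitem[Anderson and Rubin(1949)]{anderson1949}
Anderson, T.~W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. {\em Annals of Mathematical Statistics}, 20:46--63.

\bibitem[Belloni et~al.(2012)]{belloni2012}
Belloni, A., Chen, D., Chernozhukov, V., and Hansen, C. (2012). Sparse models and methods for optimal instruments with an application to eminent domain. {\em Econometrica}, 80:2369--2429.

\bibitem[Benjamini et~al.(1999)]{bks1999}
Benjamini, I., Kalai, G., and Schramm, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. {\em Publications Math\'ematiques de l'IH\'ES}, 90:5--43.

\bibitem[Berman(1964)]{berman1964}
Berman, S.~M. (1964). Limit theorems for the maximum term in stationary sequences. {\em Annals of Mathematical Statistics}, 35:502--516.

\bibitem[Chatterjee(2005)]{chatterjee2005}
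Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

\bibitem[Chatterjee(2008)]{chatterjee2008}
Chatterjee, S. (2008). Chaos, concentration, and multiple valleys. arXiv:0810.4221.

\bibitem[Chen et~al.(2024)]{chen2024}
Chen, D., Feng, L., and Liang, D. (2024). Asymptotic independence of the quadratic form and maximum of independent random variables with applications to high-dimensional tests. {\em Acta Mathematica Sinica, English Series}. arXiv:2204.08628.

\bibitem[Chen and Qin(2010)]{chenqin2010}
Chen, S.~X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. {\em Annals of Statistics}, 38:808--835.

\bibitem[Chernozhukov et~al.(2013)]{cck2013}
Chernozhukov, V., Chetverikov, D., and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. {\em Annals of Statistics}, 41:2786--2819.

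\bibitem[Ding et~al.(2025)]{ding2025}
Ding, J., Guo, X., Shi, Y., and Wang, Y. (2025). Inference of high-dimensional weak instrumental variable regression models without ridge-regularization. arXiv:2504.20686.

\bibitem[Dov{\`\i} et~al.(2024)]{dovi2024}
Dov{\`\i}, M.-S., Kock, A.~B., and Mavroeidis, S. (2024). A ridge-regularized jackknifed Anderson--Rubin test. {\em Journal of Business \& Economic Statistics}, 42:1083--1094.

\bibitem[D{\"u}mbgen et~al.(2010)]{dumbgen2010}
D{\"u}mbgen, L., van~de Geer, S.~A., Veraar, M.~C., and Wellner, J.~A. (2010). Nemirovski's inequalities revisited. {\em American Mathematical Monthly}, 117:138--160.

\bibitem[Feng et~al.(2024)]{feng2024}
Feng, L., Jiang, T., Li, X., and Liu, B. (2024). Asymptotic independence of the sum and maximum of dependent random variables with applications to high-dimensional tests. {\em Statistica Sinica}, 34:1745--1763.

\bibitem[Hall(1984)]{hall1984}
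Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. {\em Journal of Multivariate Analysis}, 14:1--16.

\bibitem[He et~al.(2021)]{he2021}
He, Y., Xu, G., Wu, C., and Pan, W. (2021). Asymptotically independent U-statistics in high-dimensional testing. {\em Annals of Statistics}, 49:154--181.

\bibitem[Li and Xue(2015)]{lixue2015}
Li, D. and Xue, L. (2015). Joint limiting laws for high-dimensional independence tests. arXiv:1512.08819.

\bibitem[Li et~al.(2025)]{li2025}
Li, D., Xue, L., Yang, H., and Yu, X. (2025). Power-enhanced two-sample mean tests for high-dimensional microbiome compositional data. {\em Biometrics}, 81:ujaf034.

\bibitem[Lindeberg(1922)]{lindeberg1922}
Lindeberg, J.~W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. {\em Mathematische Zeitschrift}, 15:211--225.

\bibitem[Mikusheva and Sun(2022)]{mikusheva2022}
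Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. {\em Review of Economic Studies}, 89:2663--2686.

\bibitem[Plackett(1954)]{plackett1954}
Plackett, R.~L. (1954). A reduction formula for normal multivariate integrals. {\em Biometrika}, 41:351--360.

\bibitem[Rotar(1979)]{rotar1979}
Rotar, V.~I. (1979). Limit theorems for polylinear forms. {\em Journal of Multivariate Analysis}, 9:511--530.

\bibitem[Shi(2026)]{shi2026}
Shi, H. (2026). A note on the finite-exceedance dependence principle for sum--maximum asymptotic independence. arXiv:2611.03351.

\bibitem[Shu and Zhu(2026)]{shu2026}
Shu, H. and Zhu, T. (2026). Joint multiplier bootstrap with leave-out standardization for growing-order U-statistics and maxima. arXiv:2612.46431.

\bibitem[Xu et~al.(2014)]{xu2014}
Xu, M., Zhang, D., and Wu, W.~B. (2014). $L^2$ asymptotics for high-dimensional data. arXiv:1405.7244.

\end{thebibliography}

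\appendix
\section*{Supplementary Material}

\section{Proofs of the marginal limits}

Both limits use Lindeberg replacement. Let $\bm x_1,\dots,\bm x_n$ be i.i.d.\ centered vectors. Let $\bm g_1,\dots,\bm g_n$ be i.i.d.\ centered Gaussian vectors with the same covariance, independent of the $\bm x_i$. For a smooth function $f$ of $n$ vectors, put
\[
f_i(\bm z)=f(\bm x_1,\dots,\bm x_{i-1},\bm z,\bm g_{i+1},\dots,\bm g_n),\qquad
T_i(\bm z)=\sup_{0\le t\le1}\Big|\frac{d^3}{dt^3}f_i(t\bm z)\Big| .
\]
Then
\begin{equation}\label{eq:lind}
|\E f(\bm x_1,\dots,\bm x_n)-\E f(\bm g_1,\dots,\bm g_n)|\le\frac16\sum_{i=1}^n\E\{T_i(\bm x_i)+T_i(\bm g_i)\}.
\end{equation}
Indeed, the difference equals $\sum_i\E\{f_i(\bm x_i)-f_i(\bm g_i)\}$. Expand $f_i$ to second order at $\bm0$; all terms are integrable in our two applications. The polynomial parts cancel in expectation, because $\bm x_i$ and $\bm g_i$ are independent of $f_i$ and have the same first two moments.

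\subsection{Proof of Lemma~\ref{lem:mom}}

Let $\mathbf B=\mathbf I_K$ in case (a) of Assumption~\ref{a5}, and $\mathbf B=\bm\Sigma$ in case (b). In both cases
\[
\|\bm a^\top\bm\xi_1\|_{\psi_1}\le\|\varepsilon\|_{\psi_2}\|\bm a^\top\bm Z\|_{\psi_2}\le c_0^2(\bm a^\top\mathbf B\bm a)^{1/2},
\qquad \sigma_k^2\ge c_1B_{kk},\qquad \Omega\ge c_1^2\tr(\mathbf B^2).
\]
The last bound follows from $\tr(\bm\Gamma^2)\ge\sum_k\sigma_k^4$ in case (a), and from $\bm\Gamma\succeq c_1\mathbf B$ in case (b).

Let $(\lambda_k,\bm a_k)$ be orthonormal eigenpairs of $\mathbf B$. Conditioning on $\bm\xi_2$ and then using Minkowski's inequality,
\[
\E(\bm\xi_1^\top\bm\xi_2)^4\le C\,\E\Big\{\sum_k\lambda_k(\bm a_k^\top\bm\xi_2)^2\Big\}^2\le C\Big(\sum_k\lambda_k^2\Big)^2\le C\Omega^2 .
\]
Next, $\|w_{1k}\|_{\psi_1}\le C$, so $\Pr(\|\bm w_1\|_\infty>t)\le\min(1,2Ke^{-t/C})$. Integrating gives $\E\|\bm w_1\|_\infty^4\le CL^4$. Finally, $\bm\Gamma\preceq C\mathbf B$, so under Assumption~\ref{a2} we have $\lambda_{\max}^4(\bm\Gamma)\le C\tr(\mathbf B^4)=o\{\tr^2(\mathbf B^2)\}=o(\Omega^2)$. \qed

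\subsection{Proof of Theorem~\ref{thm:quad}}

\emph{Gaussian data.} If the $\bm\xi_i$ are $N(\bm0,\bm\Gamma)$, then $Q_n$ has the law of $\sum_l a_lN_l^2$. Here the $N_l$ are independent standard normals, and the $a_l$ are the eigenvalues of $(\bm1_n\bm1_n^\top-\mathbf I_n)\otimes\bm\Gamma/(n\sqrt\Omega)$, with $\bm1_n$ the vector of ones. We have
\[
\sum_la_l=0,\qquad 2\sum_la_l^2=1-\frac1n,\qquad \max_l|a_l|\le\frac{\lambda_{\max}(\bm\Gamma)}{\sqrt\Omega}\to0 .
\]
Lyapunov's theorem gives $Q_n\xrightarrow{d}N(0,1)$.

\emph{General data.} Fix $s\in\R$ and apply \eqref{eq:lind} with $\bm x_i=\bm\xi_i$ and $f=\exp(\mathrm isQ_n)$. Since $Q_n$ is affine in each argument,
\[
T_i(\bm z)=\Big|\frac{2s}{n\sqrt\Omega}\sum_{j\ne i}\bm z^\top\bm y_j\Big|^3,
\]
where $\bm y_j=\bm\xi_j$ for $j<i$ and $\bm y_j=\bm g_j$ for $j>i$. Let $\bm z$ be $\bm\xi_i$ or $\bm g_i$. For every fixed $\bm a$,
\[
\E(\bm a^\top\bm g_1)^4=3\{\E(\bm a^\top\bm\xi_1)^2\}^2\le3\E(\bm a^\top\bm\xi_1)^4 .
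\]
Using this at most twice gives $\E(\bm z^\top\bm y_j)^4\le9\E(\bm\xi_1^\top\bm\xi_2)^4\le C\Omega^2$. Given $\bm z$, the terms $\bm z^\top\bm y_j$ are independent and centered, so their sum has fourth moment at most $Cn^2\Omega^2$. Hence $\E T_i(\bm z)\le Cn^{-3/2}$. The characteristic function of $Q_n$ therefore differs from its Gaussian counterpart by $O(n^{-1/2})$, and $Q_n\xrightarrow{d}N(0,1)$.

\emph{The denominator.} We have $\JAR_n=Q_n/\sqrt{V_n}$, where $V_n=2(n^2\Omega)^{-1}\sum_{i\ne j}(\bm\xi_i^\top\bm\xi_j)^2$ has mean $1-1/n$. Only $O(n^3)$ pairs of summands share an index, and each such pair has covariance at most $C\Omega^2$. So $\Var(V_n)=O(1/n)$ and $V_n\to1$ in probability. \qed

\subsection{Proof of Proposition~\ref{prop:max}}

\emph{Gaussian data.} Write $u=u_y$ and $q=2\{1-\Phi(u)\}$. Mills' ratio gives $Kq\to\pi^{-1/2}e^{-y/2}$. Deleting the $o(K)$ exceptional coordinates therefore changes the probability by $o(K)q=o(1)$. Let $\mathbf R$ be the correlation matrix of the remaining $d\sim mK$ coordinates, and let $P(t)$ be the mass of $[-u,u]^d$ under $N\{\bm0,(1-t)\mathbf I_d+t\mathbf R\}$. We need the limit of $P(1)$, and we know that $P(0)=(1-q)^d\to G(y)^m$. The function $P$ is continuous on $[0,1]$, since the boundary of the cube is null under each of these laws.

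For $t<1$ the law has a density $\varphi_t$, and taking Fourier transforms shows that $\partial_t\varphi_t=\sum_{j<k}R_{jk}\partial_j\partial_k\varphi_t$. Integrating $\partial_j\partial_k\varphi_t$ over the cube leaves four boundary terms. Each is bounded by the joint density of coordinates $j$ and $k$ at a point $(\pm u,\pm u)$, and hence by $(1-r^2)^{-1/2}\exp\{-u^2/(1+|R_{jk}|)\}$. Thus
\[
|P(1)-P(0)|\le C\sum_{j<k}|R_{jk}|\exp\Big(-\frac{u^2}{1+|R_{jk}|}\Big).
\]
Now $e^{-u^2}=e^{-y}L/K^2$. The pairs with $|R_{jk}|<L^{-1-c_2}$ have $u^2|R_{jk}|\le C$, so together they contribute at most $CK^2L^{-1-c_2}e^{-u^2}=O(L^{-c_2})$. The other pairs contribute at most $K\cdot K^{o(1)}(L/K^2)^{1/(1+r)}$, which tends to zero because $r<1$. So $P(1)\to G(y)^m$.

\emph{General data.} For $b>0$ and $\bm x\in\R^{mK}$, let $\Psi(\bm x)=b^{-1}\log\sum_k(e^{bx_k}+e^{-bx_k})$. Then
\begin{equation}\label{eq:soft}
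0\le\Psi(\bm x)-\|\bm x\|_\infty\le\frac{\log(2mK)}b,\qquad
\Big|\frac{d^j}{dt^j}\Psi(\bm x+t\bm z)\Big|\le Cb^{j-1}\|\bm z\|_\infty^j\quad(j=1,2,3).
\end{equation}
The second bound holds because the derivative is $b^{j-1}$ times the $j$th cumulant of a random variable with values among the $\pm z_k$.

Fix $y<y'$. Put $\delta=u_{y'}-u_y$, which is of order $L^{-1/2}$, and $b=2\log(2mK)/\delta$, which is of order $L^{3/2}$. Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. The function $H(\bm x)=\chi[\{\Psi(\bm x)-u_y\}/\delta]$ satisfies
\[
1_{\{\|\bm x\|_\infty\le u_y\}}\le H(\bm x)\le1_{\{\|\bm x\|_\infty\le u_{y'}\}} .
\]
By \eqref{eq:soft}, its third derivative in the direction $\bm z$ is bounded by
\[
C(\delta^{-3}+b\delta^{-2}+b^2\delta^{-1})\|\bm z\|_\infty^3\le CL^{7/2}\|\bm z\|_\infty^3 .
\]
Both $\E\|\bm x_1\|_\infty^3$ and $\E\|\bm g_1\|_\infty^3$ are at most $CL^3$. With $\bm S=n^{-1/2}\sum_i\bm x_i$, the bound \eqref{eq:lind} gives
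\[
|\E H(\bm S)-\E H(\bm g_1)|\le Cn\cdot n^{-3/2}L^{7/2}L^3=C(L^{13}/n)^{1/2}\to0 .
\]
By the Gaussian case,
\[
\limsup\Pr(\|\bm S\|_\infty\le u_y)\le G(y')^m,\qquad \liminf\Pr(\|\bm S\|_\infty\le u_{y'})\ge G(y)^m .
\]
Since $y<y'$ are arbitrary and $G$ is continuous, the result follows. \qed

\subsection{Proof of Theorem~\ref{thm:max}}

By Lemma~\ref{lem:mom} and Proposition~\ref{prop:max} with $m=1$, the variable $\|\bar{\bm S}\|_\infty^2-2L+\log L$ has limiting distribution function $G$. In particular $\|\bar{\bm S}\|_\infty^2=O_P(L)$.

The vectors $\bm z_i=(w_{ik}^2-1)_{k\in[K]}$ are independent and centered, with $\E\|\bm z_i\|_\infty^2\le CL^4$. Add them one at a time to the argument of $\Psi$. The first-order Taylor terms have mean zero, so \eqref{eq:soft} gives
\[
\E\Big\|\sum_i\bm z_i\Big\|_\infty\le\E\Psi\Big(\sum_i\bm z_i\Big)\le\frac{\log(2K)}b+CbnL^4 .
\]
Taking $b=(nL^3)^{-1/2}$ shows that $\Delta=\|n^{-1}\sum_i\bm z_i\|_\infty$ is $O_P(L^{5/2}n^{-1/2})=o_P(1/L)$. Since $M_n^2=\max_k\bar S_k^2/(1+n^{-1}\sum_iz_{ik})$, on the event $\Delta<1$ we have
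\[
\big|M_n^2-\|\bar{\bm S}\|_\infty^2\big|\le\|\bar{\bm S}\|_\infty^2\,\frac{\Delta}{1-\Delta}=o_P(1).
\]
Slutsky's lemma gives the limit, which is uniform in $y$ because $G$ is continuous. \qed

\section{Proof of the joint limit}

\subsection{Proof of Proposition~\ref{prop:ind}}

Fix $\rho\in(0,1)$. Resample $\mathcal D$ twice, independently given $\mathcal D$, to obtain $\mathcal D'$ and $\mathcal D''$. The vectors $(\bm w_i',\bm w_i'')\in\R^{2K}$ are i.i.d.\ and centered, and their sup-norms have fourth moment at most $2\E\|\bm w_1\|_\infty^4\le CL^4$. Their correlation matrix is
\[
\begin{pmatrix}\bm\Lambda^*&\rho^2\bm\Lambda^*\\ \rho^2\bm\Lambda^*&\bm\Lambda^*\end{pmatrix}.
\]
This matrix is admissible. After both copies of the exceptional coordinates are deleted, the off-diagonal entries are bounded by $\max(r,\rho^2)<1$, and the number of large entries in a row has at most doubled.

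Put $\theta_n=\Pr(A'\mid\mathcal D)$. Proposition~\ref{prop:max} with $m=2$ and with $m=1$ gives
\[
\Var(\theta_n)=\Pr(A'\cap A'')-\Pr(A)^2\to G(y)^2-G(y)^2=0 .
\]
We may assume that $|h|\le1$ and that $h$ is $1$-Lipschitz. Since $\mathcal D'$ and $\mathcal D$ have the same law,
\[
\Cov\{h(U_n),1_A\}=\Cov\{h(U_n'),1_{A'}\}
=\Cov\{h(U_n),\theta_n\}+\Cov\{h(U_n')-h(U_n),1_{A'}\}.
\]
By the Cauchy--Schwarz inequality,
\[
|\Cov\{h(U_n),1_A\}|\le\{\Var(\theta_n)\}^{1/2}+\{\E(U_n-U_n')^2\}^{1/2}.
\]
The left side does not depend on $\rho$. Let $n,K\to\infty$, and then let $\rho\uparrow1$. \qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:size}}

By \eqref{eq:stable}, Proposition~\ref{prop:ind} applies to $Q_n$. Together with the marginal limits, it gives $\E\{h(Q_n)1_A\}\to G(y)\int h\,d\Phi$ for every bounded Lipschitz $h$. Bounding $1_{(-\infty,x]}$ above and below by such functions, we obtain
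\[
\Pr\big(Q_n\le x,\ \|\bar{\bm S}\|_\infty^2-2L+\log L\le y\big)\to\Phi(x)G(y).
\]
By Theorems~\ref{thm:quad} and \ref{thm:max} and Slutsky's lemma, $(\JAR_n,\,M_n^2-2L+\log L)$ has the same limit law. This law has a density, so the inequalities may be taken strict, which proves the theorem. The two $p$-values in $F_n$ then converge jointly to independent uniform variables, and the continuous mapping theorem gives $F_n\xrightarrow{d}\chi_4^2$. \qed

\end{document}
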